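# Finite-Time Distributed Optimization by Super-Twisting on Local Gradients: The Exact Network-Independent Gain Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the gains that a super-twisting controller needs when it acts directly on an agent's optimality residual in an unknown network. Single-integrator agents with $m_i$-strongly convex costs, locally Lipschitz gradients, and $L_i$-Lipschitz disturbances interact over a connected undirected graph. Each agent measures only its own gradient and relative states. It integrates the latter through a square-root law with an optional higher-power term. All agents reach the exact minimizer in finite time, with continuous inputs, if $k_{2i}>L_i$ and $m_ik_{1i}^2\ge 2(k_{2i}+L_i)$. For $L_i>0$, this local condition is also necessary: an agent that violates it makes some two-agent network fail, even if its neighbor complies. The counterexamples use disturbances with a ramp component and, to reach the factor 2, a steep higher-power term. For pure square-root edges, necessity is proved with the factor 1. The condition is also shown to suffice for resource allocation without capacity limits.**

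***Index Terms*—Dissipativity, distributed convex optimization, disturbance rejection, finite-time convergence, super-twisting algorithm.**

## I. Introduction

In distributed optimization, $N$ agents with private costs $f_i:\mathbb R^n\to\mathbb R$ must agree on the solution $\theta^*$ of

$$\min_\theta\ \sum_{i=1}^N f_i(\theta). \tag{1}$$

When the agents are physical, as in cooperative source seeking, their motion is disturbed. They may also be able to sense only a gradient at their current location and their positions relative to neighbors.

Linear primal–dual dynamics [2] and zero-gradient-sum (ZGS) dynamics [3] solve (1) asymptotically. Finite-time convergence has been obtained with discontinuous inputs [4], with Hessian-based extensions of ZGS [5], with time-varying gains [6], and by tracking a virtual optimizer [7].

Feng, Hu, and Cassandras [1] obtained finite-time convergence and disturbance rejection with continuous inputs. They add a super-twisting controller [8] to a nominal optimizer and drive it by an integral sliding variable. Their problem statement asks for inputs built from local gradients and relative states, but this sliding variable contains the agent's absolute displacement. Their exact algorithm for (1) also inverts Hessians and starts at the local minimizers.

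The nominal input in [1, Eq. (10b)] is a fractional power of an optimality residual. For the power $1/2$, it is already half of a super-twisting controller. This suggests a question: *if the sliding variable is discarded and super-twisting acts on the residual itself, which gains work in every network?*

Existing gain theory does not answer it. For one scalar loop with an $L$-Lipschitz disturbance, $k_2>L$ and $k_1^2>k_2+L$ suffice [10], which covers the standard tuning of [9]. The exact region for that loop is given in [11], and a sufficient condition of similar shape in [12]. Multivariable results [13]–[16], including the passivity-based design of [15], give sufficient conditions in terms of the input matrix or a description of its uncertainty. For networked sliding-mode estimators, [17] obtains sufficient gains from numerical problems that depend on the graph.

The answer found here is

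$$k_{2i}>L_i,\qquad m_ik_{1i}^2\ \ge\ 2\,(k_{2i}+L_i), \tag{2}$$

where $m_i$ is the strong convexity modulus of $f_i$ and $L_i$ is the Lipschitz constant of the disturbance. Under Assumptions 1–3 below, the contributions are as follows.

1) Condition (2), including equality, gives exact finite-time convergence from arbitrary initial positions. No Hessians, absolute positions, or messages are used. The gains do not depend on the graph, the edge weights, the dimension, or the Lipschitz constants of the gradients.
2) Condition (2) is necessary, agent by agent, for convergence with all admissible edge laws and Lipschitz disturbances. Thus a network requires exactly twice the single-loop bound of [10] on $k_1^2$, and the standard tuning can fail. We know of no earlier necessary and sufficient gain condition for networked super-twisting controllers.
3) Sufficiency rests on a dissipation inequality for the multivariable super-twisting algorithm with an optimal constant. The same inequality solves a resource allocation problem without capacity limits from an arbitrary initial allocation.

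Organization: Sections II and III give the preliminaries and the problem. Section IV proves sufficiency, and Section V proves necessity. Section VI gives examples, and Section VII concludes.

## II. Preliminaries

### A. Notation

The norm $\|\cdot\|$ is Euclidean. For $\alpha>0$, let $\mathrm{sig}^\alpha(x)=\|x\|^{\alpha-1}x$, with value $0$ at $0$. Let $\mathrm{Sgn}(x)=\{x/\|x\|\}$ for $x\ne0$, and let $\mathrm{Sgn}(0)$ be the closed unit ball. For $x=\mathrm{col}(x_1,\dots,x_N)$, write $\bar x=\frac1N\sum_ix_i$ and $\tilde x_i=x_i-\bar x$. The relation $g\asymp h$ means that each of $g,h$ is at most a constant multiple of the other.

### B. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with neighbor sets $\mathcal N_i$. An *edge law* is a map

$$\psi_{ij}(e)=a_{ij}\,\mathrm{sig}^{1/2}(e)+b_{ij}\,\mathrm{sig}^{\beta_{ij}}(e), \tag{3}$$

where $a_{ij}>0$, $b_{ij}\ge0$, and $\beta_{ij}\ge1$ are symmetric in $i,j$. Such two-power laws are standard in finite- and fixed-time consensus [20]. Define the convex function

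$$\Psi(x)=\sum_{\{i,j\}\in\mathcal E}\Big(\tfrac23a_{ij}\|x_i-x_j\|^{3/2}+\tfrac{b_{ij}}{\beta_{ij}+1}\|x_i-x_j\|^{\beta_{ij}+1}\Big). \tag{4}$$

The $i$th block of $\nabla\Psi(x)$ is $\sum_{j\in\mathcal N_i}\psi_{ij}(x_i-x_j)$, and the blocks sum to zero. If $\mathcal G$ is connected, then

$$\tilde x^T\nabla\Psi(x)\ge\Psi(x),\qquad \|\tilde x\|\le C\Psi(x)^{2/3},\qquad \|\nabla\Psi(x)\|\le C\Psi(x)^{1/3}, \tag{5}$$

where the last bound holds on sets where $\tilde x$ is bounded.

### C. Finite-Time Stability

Solutions are understood in the sense of Filippov [21]. They exist locally and are locally Lipschitz in time. Differential inequalities hold almost everywhere.

**Lemma 1:** If $U\ge0$ is locally Lipschitz and $\dot U\le-\alpha U^{3/4}$ with $\alpha>0$, then $U(t)=0$ for $t\ge4U(0)^{1/4}/\alpha$.

This follows by integrating the derivative of $U^{1/4}$ while $U>0$.

## III. Problem Formulation

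Consider $N\ge2$ agents

$$\dot x_i=u_i+\omega_i(t),\qquad x_i\in\mathbb R^n, \tag{6}$$

with gains $k_{1i},k_{2i}>0$ and the algorithm

$$u_i=-k_{1i}\,\mathrm{sig}^{1/2}(y_i)+\phi_i,\qquad \dot\phi_i\in-k_{2i}\,\mathrm{Sgn}(y_i), \tag{7a}$$

$$y_i=\nabla f_i(x_i)+z_i, \tag{7b}$$

$$\dot z_i=\sum_{j\in\mathcal N_i}\psi_{ij}(x_i-x_j),\qquad z_i(0)=0. \tag{7c}$$

The values $x_i(0)$ and $\phi_i(0)$ are arbitrary.

**Assumption 1:** The graph is undirected and connected, and each edge carries a law (3).

**Assumption 2:** Each $\omega_i$ is Lipschitz with constant $L_i>0$. It need not be bounded.

**Assumption 3:** Each $f_i$ is $m_i$-strongly convex, $m_i>0$, and has a locally Lipschitz gradient.

**Problem 1.** *Network-Safe Tuning:* Call $(k_1,k_2)$ *safe* for $(m,L)$ if the following holds. In every network that satisfies Assumptions 1–3 with $(m_i,L_i,k_{1i},k_{2i})=(m,L,k_1,k_2)$ for all $i$, every solution of (6), (7) has $x_i(t)\to\theta^*$ for all $i$. Determine all safe tunings.

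*Remark 1:* Equation (7a) is the unit-vector super-twisting law of [13] without its linear terms, and (7c) is a nonlinear version of the multiplier update in [2]. The input $u_i$ is continuous in time. The integrator $\phi_i$ estimates the disturbance, while $z_i$ cancels the local gradient at the optimum.

## IV. Finite-Time Optimization Under a Local Gain Condition

Put $w_i=k_{1i}\,\mathrm{sig}^{1/2}(y_i)$ and $v_i=\phi_i+\omega_i$. Then

$$\dot x_i=v_i-w_i,\qquad \dot v_i=-k_{2i}\sigma_i+\dot\omega_i,\qquad \sigma_i\in\mathrm{Sgn}(y_i). \tag{8}$$

### A. Dissipation of One Super-Twisting Loop

In this subsection the index $i$ is dropped, and $y(t)$ is any locally Lipschitz signal. Let $A=\|w\|$ and $B=\|v\|$. Define $c\in[-1,1]$ by $\sigma^Tv=Bc$, with $c=0$ if $v=0$. Since $w=A\sigma$, we have $w^Tv=ABc$. Set

$$D=\|w-v\|^2=A^2-2ABc+B^2,\qquad P=A^2-4ABc+2B^2(1+c), \tag{9}$$

$$V=\tfrac23k_1\|y\|^{3/2}-y^Tv+\tfrac{2}{3k_1^2}\|v\|^3. \tag{10}$$

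Then $k_1^2V=\frac23A^3-A^2Bc+\frac23B^3$. Young's inequality $A^2B\le\frac12A^3+\frac{16}{27}B^3$ gives

$$V\asymp A^3+B^3. \tag{11}$$

**Lemma 2:** Along (8), $P\ge0$ and

$$\dot V\le-\dot x^T\dot y+\frac{2(k_2+L)}{k_1^2}\|\dot x\|^2-\frac{k_2-L}{k_1^2}\,P. \tag{12}$$

*Proof:* Put $q=2Bv-Aw$ and $s^2=B^2(1-c^2)$. Then $\nabla_yV=w-v=-\dot x$ and $\nabla_vV=q/k_1^2$. Direct computation gives

$$\sigma^Tq=P-2D,\qquad \|q\|^2=(\sigma^Tq)^2+4B^2s^2.$$

From (9) and the identity $P=(A-2Bc)^2+2B^2(1-c)(1+2c)$,

$$P\ge\begin{cases}A^2+2B^2(1+c),& c\le0,\\ (A-2Bc)^2+2s^2,& c\ge0.\end{cases} \tag{13}$$

In particular, $P\ge0$.

We claim that $2DP\ge B^2s^2$. If $c\le0$, then $D\ge B^2$, so $2DP\ge4B^4(1+c)\ge B^2s^2$. If $c\ge0$, then $D=(A-Bc)^2+s^2$, and (13) gives

$$DP\ge s^2\big[(A-Bc)^2+(A-2Bc)^2+s^2\big]\ge s^2\big[\tfrac12B^2c^2+s^2\big]\ge\tfrac12B^2s^2.$$

The claim yields $\|q\|^2\le(P-2D)^2+8DP=(P+2D)^2$. Therefore

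$$q^T\dot v\le k_2(2D-P)+L(2D+P)=2(k_2+L)D-(k_2-L)P,$$

which proves (12). ■

*Remark 2:* Functions of the form (10) are due to Cruz-Zavala and Moreno [18]; see [17] for their interpretation through convex conjugates. Supply rates that pair derivatives of signals, as in (12), are those of $\delta$-passivity [19]. The new element is the explicit constant, which holds in every dimension. Section V shows that it cannot be lowered.

The term $P$ vanishes when $w=2v$, and it can vanish when $w=0$. The next function decreases in both situations, which is needed when equality holds in (2).

**Lemma 3:** Let $k_2>L$ and $\Theta=\max\{-B^3,\min\{B^3,\,2A^2B-3B^3\}\}$. There are $\gamma_0,C>0$, depending only on $k_1,k_2,L$, such that

$$\dot\Theta\le-\gamma_0(A^2+B^2)+C\big(P+\sqrt P\,\|\dot y\|\big). \tag{14}$$

*Proof:* Since $A^2=k_1^2\|y\|$, each of the three expressions in $\Theta$ is locally Lipschitz in time. Hence, almost everywhere, $\dot\Theta$ is the derivative of an expression that is active. By (8), $\big|\frac{d}{dt}B^3+3k_2B^2c\big|\le3LB^2$.

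i) If $A\ge\sqrt2B$, then $\Theta=B^3$ and
$$\dot\Theta\le-3(k_2-L)B^2+3k_2B^2(1-c).$$
Both cases of (13) give $B^2(1-c)\le P$.

ii) If $A\le B$, then $\Theta=-B^3$ and
$$\dot\Theta\le-3(k_2-L)B^2+3k_2B^2(1+c).$$
Here $B^2(1+c)\le2P$. For $c\le0$ this follows from (13). For $c\ge0$, note that $P$ is affine in $c$ and is at least $B^2$ at $c=0$ and at $c=1$.

iii) If $B<A<\sqrt2B$, evaluating $P$ at $c=\pm1$ gives $P\ge(2-\sqrt2)^2B^2\ge B^2/3$. Also $|\dot\Theta|\le C(B^2+B\|\dot y\|)$.

In every case, $\dot\Theta\le-3(k_2-L)B^2+C(P+\sqrt P\|\dot y\|)$. Finally, $P\ge A^2-4AB$ implies $A^2\le2P+16B^2$, and (14) follows. ■

### B. Convergence on Every Network

**Theorem 1:** Suppose that Assumptions 1–3 hold and that every agent satisfies (2). Then every solution of (6), (7) exists on $[0,\infty)$, and there is $T<\infty$ such that

$$x_i(t)=\theta^*,\qquad u_i(t)=-\omega_i(t),\qquad t\ge T,\quad i=1,\dots,N.$$

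For a given network, $T$ is uniform over all admissible disturbances and over bounded sets of $(x(0),v(0))$.

*Proof:* The proof has three steps:

Step 1: show that solutions are bounded;

Step 2: construct two correction terms;

Step 3: combine them into a strict Lyapunov function.

i) Difference quotients and strong convexity give $\dot x_i^T\frac{d}{dt}\nabla f_i(x_i)\ge m_i\|\dot x_i\|^2$. Insert this and (7b) into (12), use (2), and sum over $i$. With $P=\sum_iP_i$ and $\kappa=\min_i(k_{2i}-L_i)/k_{1i}^2>0$,

$$\frac{d}{dt}\sum_iV_i\le-\dot x^T\dot z-\kappa P. \tag{15}$$

Since $\dot z=\nabla\Psi(x)$, the function $W=\sum_iV_i+\Psi(x)$ satisfies $\dot W\le-\kappa P$. Thus $y$, $v$, and $\tilde x$ are bounded.

By (7c), $\sum_iz_i\equiv0$. Summing the inequalities $(\nabla f_i(x_i)-\nabla f_i(\tilde x_i))^T\bar x\ge m_i\|\bar x\|^2$ therefore gives

$$\|\bar x\|\sum_im_i\le\Big\|\sum_iy_i-\sum_i\nabla f_i(\tilde x_i)\Big\|.$$

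So $(x,z,v)$ stays in a compact set determined by a bound on $W(0)$, and the solution is global. The constants below may depend on this set and on the network.

ii) Let $R^2=\sum_i(A_i^2+B_i^2)$ and $Q=\Psi(x)^{1/3}$. By (5), (11), and Assumption 3,

$$W\asymp R^3+Q^3,\quad \|\dot x\|\le CR,\quad \|y\|\le CR^2,\quad \|\dot y\|\le C(R+Q). \tag{16}$$

The sum $\Theta=\sum_i\Theta_i$ satisfies $|\Theta|\le R^3$. By (14), (16), and Young's inequality, there is $\gamma_1>0$ such that, for every $\delta>0$,

$$\dot\Theta\le-\gamma_1R^2+\delta Q^2+C_\delta P. \tag{17}$$

Next, let $\Delta=-y^T\tilde x$. By (5) and (16),

$$\dot\Delta=-\tilde x^T\nabla\Psi(x)-\sum_i\tilde x_i^T\tfrac{d}{dt}\nabla f_i(x_i)-y^T\dot{\tilde x}\le-Q^3+C(RQ^2+R^3).$$

Hence, for some $\gamma_2,C_2>0$,

$$\dot\Delta\le-\gamma_2Q^3+C_2R^3,\qquad |\Delta|\le CW^{4/3}. \tag{18}$$

iii) Define
$$U=(W+\epsilon\Theta)^{4/3}+\epsilon\eta\Delta.$$
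Given $\eta,\delta>0$, take $\epsilon>0$ so small that $W/2\le W+\epsilon\Theta\le2W$, $U\asymp W^{4/3}$, and $\epsilon C_\delta\le\kappa$. Then $\frac{d}{dt}(W+\epsilon\Theta)\le\epsilon(-\gamma_1R^2+\delta Q^2)$. Together with (16) and (18), this gives

$$\dot U/\epsilon\le-\gamma_3R^3+C_3\delta(R^3+Q^3)+\eta\,(C_2R^3-\gamma_2Q^3),$$

where $\gamma_3,C_3>0$ do not depend on $\eta,\delta,\epsilon$.

Choose first $\eta=\gamma_3/(2C_2)$, then $\delta=\min\{\gamma_3,\eta\gamma_2\}/(4C_3)$, and then $\epsilon$. The right side is now at most a negative multiple of $R^3+Q^3$. Thus $\dot U\le-\alpha U^{3/4}$ for some $\alpha>0$.

By Lemma 1, $W=0$ for $t\ge T=4U(0)^{1/4}/\alpha$. At such times $y=v=0$ and $x_i=\bar x$ for all $i$. Hence $u_i=-\omega_i$ and $\sum_i\nabla f_i(\bar x)=\sum_i(y_i-z_i)=0$, so $\bar x=\theta^*$. ■

### C. Application to a Resource Allocation Problem

Let agent $i$ have a local demand $\ell_i\in\mathbb R^n$, and consider

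$$\min\ \sum_if_i(x_i)\quad\text{subject to}\quad\sum_ix_i=\sum_i\ell_i. \tag{19}$$

The agents now measure $x_i-\ell_i$ and exchange $z_i$. Keep (7a) and (7b), and replace (7c) by

$$\dot z_i=\mathrm{sig}^{1/2}(r_i),\qquad r_i=x_i-\ell_i-\zeta_i,\qquad \dot\zeta_i=\sum_{j\in\mathcal N_i}\psi_{ij}(z_i-z_j), \tag{20}$$

with $\zeta_i(0)=0$. The multiplier structure follows [22]. Initialization-free fixed-time allocation is known [23]. The point here is that the local rule (2) applies unchanged.

**Theorem 2:** Under Assumptions 1–3 and (2), every solution of (6), (7a), (7b), (20) reaches the minimizer of (19) in finite time and stays there, for arbitrary $x(0)$, $z(0)$, and $\phi(0)$.

*Proof:* Let $Q_1^3=\sum_i\|r_i\|^{3/2}$, $Q_2^3=\Psi(z)$, $Q^3=Q_1^3+Q_2^3$, and $W=\sum_iV_i+\frac23Q_1^3+Q_2^3$. Inequality (15) still holds, so

$$\dot W\le-\dot x^T\dot z-\kappa P+\dot z^T(\dot x-\dot\zeta)+\dot\zeta^T\dot z=-\kappa P.$$

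Thus $y,v,r,\tilde z$ are bounded. Since $\sum_i\zeta_i\equiv0$, so is $\sum_ix_i$.

Let $f_i^*$ be the convex conjugate of $f_i$. Then $x_i=\nabla f_i^*(y_i-z_i)$, and $\nabla f_i^*$ is globally Lipschitz. Hence $\sum_i\nabla f_i^*(-\bar z)$ is bounded. As $\sum_if_i^*$ is convex and superlinear, $\bar z$ is bounded, and therefore so are $x$ and $\zeta$.

Now (16) and (17) hold as before. Moreover,

$$\tfrac{d}{dt}(-y^Tr)\le-Q_1^3+C(RQ^2+R^2Q+R^3),\qquad \tfrac{d}{dt}(r^T\tilde z)\le-Q_2^3+C(RQ^2+Q_1^3).$$

So $\Delta=-y^Tr+\nu\,r^T\tilde z$ satisfies (18) for small $\nu>0$. Step 3 of Theorem 1 gives $W=0$ after a finite time. Then $\sum_ix_i=\sum_i\ell_i$ and $\nabla f_i(x_i)=-\bar z$ for all $i$, which are the optimality conditions of (19). ■

## V. Necessity of the Gain Condition

### A. Periodic Orbits of Two Agents

**Theorem 3:** Consider (6), (7) with two scalar agents, costs $f_1=f_2=\mu x^2/2$, a common gain $k_1$, and $k_{2i}>L_i>0$. Suppose that

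$$\tfrac12\sum_{i=1}^2(k_{2i}-L_i)<\mu k_1^2<\sum_{i=1}^2(k_{2i}+L_i). \tag{21}$$

Then there are an edge law (3), $L_i$-Lipschitz disturbances, and a solution along which $x$ is periodic and nonconstant. If, in addition,

$$\mu k_1^2<\tfrac12\sum_{i=1}^2(k_{2i}+L_i), \tag{22}$$

then the edge law can be chosen with $b_{12}=0$.

*Proof:* Multiplying $\mu$, $y$, $z$, and $\psi_{12}$ by $k_1^2$ reduces the problem to $k_1=1$. The proof has three steps:

Step 1: introduce a conservative oscillator;

Step 2: show that its orbit persists in the network under a balance condition;

Step 3: meet that condition.

i) Fix $S\in(0,1)$ and a scalar law $\psi_0$ of the form (3). Let

$$p(E)=\int_0^E\psi_0,\qquad \Gamma(z)=\tfrac23\big(|S+z|^{3/2}+|S-z|^{3/2}\big).$$

Both functions are even, strictly convex, and $C^1$. Consider, in a time $\tau$,

$$\frac{dE}{d\tau}=-\Gamma'(z),\qquad \frac{dz}{d\tau}=\psi_0(E),\qquad (E,z)(0)=(0,-1). \tag{23}$$

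The solution moves with nonzero speed on the closed regular curve $p(E)+\Gamma(z)=\Gamma(1)$. It is therefore unique and periodic, with some period $\tau_0$.

Let $\langle\cdot\rangle$, $\mathrm{Var}$, and $\mathrm{Cov}$ refer to time averages over one period. By symmetry, $z$ and $-z$ have the same distribution. With $Y=S+z$, define

$$\varsigma=\langle\mathrm{sign}\,Y\rangle,\qquad \varrho=\frac{\mathrm{Var}(\mathrm{sig}^{1/2}Y)}{\mathrm{Cov}(Y,\mathrm{sign}\,Y)}. \tag{24}$$

The denominator equals $\langle|Y|\rangle-S\varsigma$. It is positive because $Y$ takes both signs.

ii) Suppose that numbers $K_1^0$ and $K_2^0$ satisfy

$$K_1^0+K_2^0=2\mu\varrho,\qquad |K_i^0-k_{2i}|+|K_i^0\varsigma|<L_i. \tag{25}$$

We show that a periodic solution exists for $\psi_{12}(e)=\epsilon^{-1}\psi_0(e/\epsilon)$ and all small $\epsilon>0$. This law is again of the form (3).

Fix $K_2=K_2^0$. Let the parameter $\lambda=(\hat v,d_1,d_2,K_1)$ range over a small closed ball centered at

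$$\lambda_0=\big(\langle\mathrm{sig}^{1/2}Y\rangle,\ K_1^0\varsigma,\ K_2^0\varsigma,\ K_1^0\big).$$

Take $\dot\omega_i=(k_{2i}-K_i)\,\mathrm{sign}\,y_i+d_i$. Along any solution this defines a function of time, which is $L_i$-Lipschitz by (25). Then $\dot v_i=-h_i(y_i)$, where $h_i(y)=K_i\,\mathrm{sign}\,y-d_i$.

Substitute $t=\epsilon\tau$, $x_i=S/\mu+\epsilon X_i$, $v_i=\hat v+\epsilon\xi_i$, and $z_1=-z_2=z$, and put $E=X_1-X_2$. The closed loop becomes

$$\frac{dX_i}{d\tau}=\hat v+\epsilon\xi_i-\mathrm{sig}^{1/2}y_i,\qquad \frac{d\xi_i}{d\tau}=-h_i(y_i),\qquad \frac{dz}{d\tau}=\psi_0(E), \tag{26}$$

where $y_1=S+z+\epsilon\mu X_1$ and $y_2=S-z+\epsilon\mu X_2$. Start at $X_i=\xi_i=0$, $z=-1$. For $\epsilon=0$, the pair $(E,z)$ solves (23), and the other variables follow by integration.

*Continuous dependence.* The field (26) is smooth off the surfaces $y_1=0$, $y_2=0$, and $E=0$. The solution for $\epsilon=0$ crosses them transversally and one at a time. Indeed, $y_i=0$ only at $|z|=S$, where $E\neq0$, and $E=0$ only at $|z|=1$, where $\Gamma'\neq0$.

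Filippov solutions depend upper semicontinuously on parameters [21]. So, for small $\epsilon$, all solutions stay close to this one on $[0,\tau_0+1]$ and also cross transversally. Near a crossing, take the crossing coordinate as the independent variable. The remaining equations are then bounded, measurable in that variable, and Lipschitz in the unknowns. Hence the solution is unique, and consequently it is continuous in $(\epsilon,\lambda)$. The same holds for the zero $\tau_\epsilon$ of $E$ near $\tau_0$.

*Closing the orbit.* Define

$$\Phi_\epsilon(\lambda)=\big(X_1(\tau_\epsilon),\xi_1(\tau_\epsilon),\xi_2(\tau_\epsilon),J\big),\qquad J=\int_0^{\tau_\epsilon}\sum_i\Big[y_ih_i(y_i)-\mu\Big(\frac{dX_i}{d\tau}\Big)^2\Big]d\tau.$$

This map is continuous in $(\epsilon,\lambda)$, including at $\epsilon=0$. There, $y_1$ and $y_2$ both have the distribution of $Y$, so

$$\frac{\Phi_0(\lambda)}{\tau_0}=\begin{pmatrix}\hat v-\langle\mathrm{sig}^{1/2}Y\rangle\\ d_1-K_1\varsigma\\ d_2-K_2\varsigma\\ \sum_i\big(K_i\langle|Y|\rangle-d_iS\big)-2\mu\big\langle(\mathrm{sig}^{1/2}Y-\hat v)^2\big\rangle\end{pmatrix}. \tag{27}$$

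By (24) and (25), this vector vanishes at $\lambda_0$. Its Jacobian determinant there is $\langle|Y|\rangle-S\varsigma>0$. By invariance of the Brouwer degree, $\Phi_\epsilon$ has a zero near $\lambda_0$ for all small $\epsilon$. For that parameter, $X_1,X_2,\xi_1,\xi_2$ all return to zero at $\tau_\epsilon$.

It remains to check $z$. Let

$$H=\sum_i\big(\tfrac23|y_i|^{3/2}-y_iv_i\big)+p(E).$$

By (26), $dH/d\tau$ is $\epsilon$ times the integrand of $J$. Since $J=0$, we get $H(\tau_\epsilon)=H(0)$. At both times $H=\Gamma(z)-2S\hat v$, so $\Gamma(z(\tau_\epsilon))=\Gamma(-1)$. As $z(\tau_\epsilon)$ is near $-1$, it equals $-1$.

The solution is thus periodic, and $E$ is nonconstant. Since $z$ changes sign, a time shift gives $z_1(0)=z_2(0)=0$, as (7c) requires.

iii) Let $I$ be the open interval with endpoints $\sum_i(k_{2i}-L_i)$ and $\sum_i(k_{2i}+L_i)$. It suffices to find oscillators along which $\varsigma\to0$ and $\varrho\to\varrho_\infty$ with $2\mu\varrho_\infty\in I$. Indeed, write $2\mu\varrho_\infty=K_1^\infty+K_2^\infty$ with $|K_i^\infty-k_{2i}|<L_i$. Then $K_i^0=K_i^\infty\varrho/\varrho_\infty$ eventually satisfies (25).

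Fix $S$, take $\psi_0=\beta^{-1}\mathrm{sig}^{1/2}+(\beta+1)\,\mathrm{sig}^\beta$, and let $\beta\to\infty$. Here

$$p(E)=\tfrac{2}{3\beta}|E|^{3/2}+|E|^{\beta+1}.$$

From $p(\max|E|)=\Gamma(1)-\Gamma(0)$ we get $\max|E|\to1$. Since $|dE/d\tau|\le\Gamma'(1)$, the period $\tau_0$ stays bounded away from zero.

For any $z_*\in(0,1)$, on $|z|\le z_*$ we have $p(E)\ge\Gamma(1)-\Gamma(z_*)>0$. There $|E|^{\beta+1}$ is bounded below for large $\beta$, and $|dz/d\tau|\ge(\beta+1)|E|^\beta\to\infty$ uniformly. So the fraction of time spent in $|z|\le z_*$ tends to zero.

The distribution of $Y$ therefore tends to equal masses at $S+1$ and $S-1$. Hence

$$\varsigma\to0,\qquad \varrho\to\tfrac14\big(\sqrt{1+S}+\sqrt{1-S}\big)^2=\tfrac12\big(1+\sqrt{1-S^2}\big). \tag{28}$$

As $S$ ranges over $(0,1)$, the number $2\mu\varrho_\infty$ ranges over $(\mu,2\mu)$. This interval meets $I$ by (21), which proves the first assertion.

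For the second, take $\psi_0=\mathrm{sig}^{1/2}$ and let $S\to0$. The density of $z$ is proportional to $(\Gamma(1)-\Gamma(z))^{-1/3}$, and $\Gamma(1)-\Gamma(z)\ge(\Gamma(1)-\Gamma(0))(1-|z|)$ by convexity. Dominated convergence gives $\varsigma\to0$ and $\varrho\to\langle|z|\rangle/\langle|z|\rangle=1$. Finally, $2\mu\in I$ by (21) and (22). ■

*Remark 3:* The factor 2 has an informal explanation. Take $k_1=1$ and $\dot v=-K\,\mathrm{sign}\,y$. In a fast periodic motion, the integral term injects the power $K\langle w^2\rangle$, and the curvature of the cost removes $\mu\,\mathrm{Var}(w)$. Periodicity of $v$ forces $w$ to have median zero. A mean differs from a median by at most one standard deviation [24], so $\langle w^2\rangle\le2\,\mathrm{Var}(w)$. A steep edge approaches the two-point distribution that gives equality.

### B. Solve Problem 1

**Theorem 4:** Let $m,L>0$.

1) A tuning $(k_1,k_2)$ is safe for $(m,L)$ if and only if $k_2>L$ and $mk_1^2\ge2(k_2+L)$.
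2) Any network of agents with safe tunings, possibly for different $(m_i,L_i)$, converges in finite time under Assumptions 1–3.
3) An agent with an unsafe tuning makes some two-agent network fail to converge, although its neighbor satisfies (2) strictly.
4) If only edge laws with $b_{ij}=0$ are admitted, the conditions $k_2>L$ and $mk_1^2\ge k_2+L$ remain necessary for safety.

*Proof:* Theorem 1 gives sufficiency in 1). It also gives 2) once necessity is shown.

Suppose that $k_2\le L$. Take $f_1=mx^2/2$ and $f_2=m(x-1)^2/2$, so that $\theta^*=1/2$. Let

$$\omega_1=k_1\sqrt m+k_2t,\qquad \phi_1=-k_2t,\qquad \omega_2=\phi_2=0.$$

Then $x_1=x_2\equiv1$, $z\equiv0$ is a solution for every edge law and all gains of agent 2. This settles 1), 3), and 4) in this case.

Now let $k_2>L$ and $mk_1^2<2(k_2+L)$. Choose $\mu\ge m$ with $k_2<\mu k_1^2<2(k_2+L)$. Two copies of the agent satisfy (21), so Theorem 3 proves 1).

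For 3), give agent 2 the modulus $\mu$, the gain $k_1$, and numbers $k_{22}>L_2>0$ with

$$\mu k_1^2-(k_2+L)<k_{22}+L_2<\tfrac12\mu k_1^2.$$

This is possible because $\mu k_1^2<2(k_2+L)$. Agent 2 then satisfies (2) strictly, and (21) holds.

For 4), if $mk_1^2<k_2+L$, choose $\mu\ge m$ with $k_2<\mu k_1^2<k_2+L$. Two copies then satisfy both (21) and (22). ■

*Remark 4:* The disturbances in Theorem 3 are ramps plus periodic functions. Necessity is therefore proved for Lipschitz disturbances, as in [11], and not for disturbances that are also bounded, as in [1]. For pure square-root edges, the threshold for $mk_1^2$ is located only between $k_2+L$ and $2(k_2+L)$.

## VI. Examples

The following cases are consequences of the theorems and involve no simulation.

**Case 1. The Standard Tuning:** Let $f_i=x^2/2$, $k_1=1.5\sqrt L$, and $k_2=1.1L$ [9]. An isolated agent is the classical super-twisting loop. It converges in finite time by [10], since $k_1^2=2.25L>2.1L=k_2+L$.

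For two such agents, (21) reads $0.1L<2.25L<4.2L$. So, for a suitable edge law and disturbances, they oscillate forever. The orbit in Theorem 3 stays within $O(\epsilon)$ of a nonoptimal point, so the agents nearly agree on a wrong value. With $k_2=1.1L$, the smallest safe gain is $k_1=\sqrt{4.2L}\approx2.05\sqrt L$.

**Case 2. Raising the Integral Gain:** For fixed $k_1$, the safe values of $k_2$ form the interval $(L,\ mk_1^2/2-L]$. It is nonempty exactly when $mk_1^2>4L$. Increasing $k_2$ alone, to cover a larger disturbance, eventually makes any tuning unsafe. By Theorem 4, this happens even with pure square-root edges.

## VII. Conclusion

For strongly convex costs on connected undirected graphs, super-twisting can act directly on the optimality residual and gives exact finite-time convergence from gradient and relative measurements alone. Over the edge laws (3) and Lipschitz disturbances, the gains that work in every network are exactly those satisfying (2). The exact thresholds for pure square-root edges and for bounded disturbances remain open.
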